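# Soft Walshness: a sharp threshold for optimizing the basis of a neural quantum state

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of a neural network representing a quantum state depends on the local basis. Walshness, a recently introduced metric with index $\alpha>0$, quantifies this dependence, but its optimal basis is the ground state of a nonconvex classical spin model for which only heuristics were known. We determine exactly how well this model can be solved in polynomial time. Letting its spins shrink removes all spurious local minima, and restoring their length raises the Walshness by a factor of at most $1+\tanh(\alpha/2)$. This gives an efficient algorithm whenever expectation values of product operators can be computed, as for matrix product states. We prove that achieving any smaller factor is NP-hard, on states to which the algorithm applies. The lost factor nevertheless costs essentially nothing in network size: the axes of the shrunken spins match the guarantee known for the true optimal basis. We also obtain a local certificate of global optimality, which gives the exact Walshness of the critical transverse-field Ising chain for $\alpha\le1$.

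***Introduction.*** Many classical methods for quantum many-body systems work only in a suitable basis. In quantum Monte Carlo, single-site rotations can remove the sign problem, but finding them is NP-hard [1], as is making the sign problem as mild as possible [2]. Neural quantum states (NQS) [3] depend on the basis just as strongly [4,5].

Paul, Chen, Jiang, Zhao, and Luo [6] recently gave this dependence an objective function, *Walshness*. They showed that a basis of low Walshness yields a small multilayer perceptron (MLP), and they observed that it often improves training by orders of magnitude. They also mapped the search for the best basis to a classical spin model, which they minimize one spin at a time. Their procedure acts on the full state vector, can stop in a local minimum, and returns only an upper bound. They leave open how to reach large systems.

Related problems offer little guidance. Algorithms for the closest product state [7] control the additive error of an overlap, whereas Walshness is the logarithm of an exponentially large expectation value. Semidefinite relaxations give optimal product-state approximations for certain two-body energies [8], whereas this spin model has $n$-body couplings. This raises two questions. *How close to the optimal Walshness can an efficient algorithm come? What does the shortfall cost in network size?*

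Here we answer both. The best ratio achievable in polynomial time is exactly $1+\tanh(\alpha/2)$, about $1.46$ at $\alpha=1$, unless $\mathrm P=\mathrm{NP}$. The guaranteed network size, however, is essentially unaffected. Both answers come from one relaxed quantity, which we call *soft Walshness*.

Our starting point is that the energy of the spin model is a Kempf–Ness function [9] restricted to a product of spheres in hyperbolic space. The geodesic convexity of such functions is classical. It underlies normal forms of multipartite states [10], tensor scaling [11], and recent algorithms on entanglement polytopes [12]. Our single-site update is the scaling step of Refs. [10,11] with a cutoff. The relaxation of the basis problem, its rounding, and the matching hardness are, to our knowledge, new.

Below we state the two sides of the threshold, derive the network bound, and apply the method to two spin models. The End Matter contains the convergence and hardness proofs.

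***Main definitions and results.*** Let $|\psi\rangle$ be a nonzero $n$-qubit vector, with normalized expectation $\langle\cdot\rangle$. Fix $\alpha>0$ and put
$$t=\tanh(\alpha/2).$$
A local basis $U=\bigotimes_jU_j$ defines unit axes by $U_j^\dagger X_jU_j=\hat{\boldsymbol n}_j\cdot\boldsymbol\sigma_j$. Expand the amplitudes $\langle\boldsymbol s|U|\psi\rangle$ in the Walsh monomials $(-1)^{\boldsymbol r\cdot\boldsymbol s}$. The normalized squared moduli of the coefficients form the *Walsh spectrum*. It is also the law of the outcomes $(-1)^{r_j}$ when all $\hat{\boldsymbol n}_j\cdot\boldsymbol\sigma_j$ are measured. The fixed-basis and intrinsic Walshness are [6]
$$\mathrm W^Z_\alpha[U|\psi\rangle]=\frac1\alpha\log\mathbb E\,e^{\alpha|\boldsymbol r|_1},\qquad \mathrm W_\alpha=\min_U\mathrm W^Z_\alpha[U|\psi\rangle].$$

A *soft spin* is a vector $\boldsymbol w=w\hat{\boldsymbol n}$ with $0\le w\le1$. We call it *hard* if $w=1$. To each soft spin we assign the matrix
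$$B(\boldsymbol w)=e^{\frac\alpha2(I-\boldsymbol w\cdot\boldsymbol\sigma)}=e^{\alpha/2}\Big[\cosh\tfrac{\alpha w}2\,I-\sinh\tfrac{\alpha w}2\,\hat{\boldsymbol n}\cdot\boldsymbol\sigma\Big].\tag{1}$$
These are exactly the positive matrices with determinant $e^\alpha$ and trace at most $1+e^\alpha$, and they satisfy $I\le B\le e^\alpha I$. Define
$$F(\boldsymbol w_1,\dots,\boldsymbol w_n)=\frac1\alpha\log\Big\langle\bigotimes_jB(\boldsymbol w_j)\Big\rangle=\frac1\alpha\log\mathbb E\,e^{\alpha d(\boldsymbol r)},\tag{2}$$
where $\boldsymbol r$ follows the Walsh spectrum for the axes $\hat{\boldsymbol n}_j$ (arbitrary if $w_j=0$), and
$$d(\boldsymbol r)=\sum_j\Big[w_jr_j+\frac{1-w_j}2\Big].\tag{3}$$
A short spin thus trades part of its Hamming weight for a flat charge of $1/2$. The minimum of $F$ over hard spins is $\mathrm W_\alpha$. We define the *soft Walshness* $\widetilde{\mathrm W}_\alpha$ as the minimum over all soft spins.

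Each spin can be optimized exactly with the others frozen. Let
$$c_j=\Big\langle\bigotimes_{l\ne j}B(\boldsymbol w_l)\Big\rangle,\qquad \boldsymbol v_j=\Big\langle\boldsymbol\sigma_j\otimes\bigotimes_{l\ne j}B(\boldsymbol w_l)\Big\rangle.$$
By Eq. (1), the best soft spin is given by the *soft update*
$$\hat{\boldsymbol n}_j\leftarrow\frac{\boldsymbol v_j}{|\boldsymbol v_j|},\qquad \tanh\frac{\alpha w_j}2\leftarrow\min\Big\{t,\frac{|\boldsymbol v_j|}{c_j}\Big\},\tag{4}$$
with the axis unchanged if $\boldsymbol v_j=0$. The best hard spin has the same axis and $w_j=1$. This *hard update* is the one used in Ref. [6].

**Theorem 1 (Approximation).** *The following hold for every state, pure or mixed.*

*(a) Every configuration fixed by all soft updates is a global minimum of $F$. From any starting point, $nS$ soft updates at independent, uniformly random sites give*
$$\mathbb E\,F\le\widetilde{\mathrm W}_\alpha+\frac{2n\max\{1,\alpha\}}{S+2}.$$
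*The bound holds deterministically if each update is made at the site that lowers $F$ most.*

*(b) From a soft configuration of value $F$, one hard update at each site produces a basis of Walshness at most $(1+t)F$. In particular,*
$$\widetilde{\mathrm W}_\alpha\le\mathrm W_\alpha\le(1+t)\,\widetilde{\mathrm W}_\alpha.\tag{5}$$

At fixed $\alpha$, therefore, $O(n^2/\delta)$ updates find a basis of Walshness at most $(1+t)\mathrm W_\alpha+\delta$, for any $0<\delta\le1$. The deterministic version also certifies a lower bound on $\mathrm W_\alpha$. Evaluating Eq. (4) at one site takes four expectation values of product operators. For an open matrix product state of bond dimension $\chi$, this costs $O(n\chi^3)$ operations.

Part (a) follows from convexity and is proved in the End Matter. Part (b) explains the constant.

*Proof of (b).* Replace $\boldsymbol w=w\hat{\boldsymbol n}$ by the hard spin $\pm\hat{\boldsymbol n}$, with probabilities $\frac12[1\pm t^{-1}\tanh(\alpha w/2)]$. By Eq. (1),
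$$\mathbb E\,B(\pm\hat{\boldsymbol n})=\frac{\cosh(\alpha/2)}{\cosh(\alpha w/2)}\,B(\boldsymbol w).$$
Since $e^{\alpha F}$ is linear in each $B$, one of the two signs raises $F$ by at most
$$\frac1\alpha\log\frac{\cosh(\alpha/2)}{\cosh(\alpha w/2)}\le t\,\frac{1-w}2.$$
The hard update does at least as well. Treating the sites in turn raises $F$ by at most $t\sum_j(1-w_j)/2$. By Eq. (3), $d(\boldsymbol r)\ge\sum_j(1-w_j)/2$ for every $\boldsymbol r$, so this sum is at most the initial value of $F$. ∎

This simple rounding cannot be improved. To state the converse, consider *block states*
$$|\psi\rangle=\sum_{i=0}^T|i\rangle\otimes|\Phi_i\rangle.\tag{6}$$
The label $i$ occupies $\lceil\log_2(T+1)\rceil$ qubits. Each $|\Phi_i\rangle$ is a tensor product of explicitly listed vectors on blocks of at most $k$ qubits, and the partition into blocks may depend on $i$.

Since $I\le B\le e^\alpha I$, tracing out the label changes every value of $F$ by at most $\lceil\log_2(T+1)\rceil$. It leaves a state proportional to $\sum_i|\Phi_i\rangle\langle\Phi_i|$, in which product operators are evaluated block by block. For constant $T$ and $k$, Theorem 1 thus finds a basis of Walshness at most $(1+t)\mathrm W_\alpha+O(1)$ in polynomial time.

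**Theorem 2 (Hardness).** *Fix $\alpha>0$, $\epsilon>0$, and an integer $p\ge2$. Put*
$$f=\frac1p,\qquad\gamma=f+\frac1\alpha\log\frac{\cosh(\alpha/2)}{\cosh\big(\alpha(1-2f)/2\big)}.\tag{7}$$
*There are constants $T,k$ for which it is NP-hard to distinguish block states with $\mathrm W_\alpha\le(f+\epsilon)n$ from block states with $\mathrm W_\alpha\ge(\gamma-\epsilon)n$. Every state produced by the reduction has $\widetilde{\mathrm W}_\alpha\le(f+\epsilon)n$.*

As $p\to\infty$, the ratio $\gamma/f$ tends to $1+t$. Hence the constant in Eq. (5) is sharp, with no complexity assumption. Moreover, a proposed basis for a block state can be evaluated efficiently to within $O(1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm therefore guarantees Walshness $c\,\mathrm W_\alpha+o(n)$ for any constant $c<1+t$.

The case $p=2$ has a simple reading. There $f=1/2$ and $\gamma=\alpha^{-1}\log[(1+e^\alpha)/2]$, which are the Walshness densities of GHZ and Haar-random states [6]. Telling these two densities apart is already NP-hard.

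The proof uses $|\Phi_0\rangle=|0\cdots0\rangle$ to charge one unit for every axis reversed from $+\hat{\boldsymbol z}$. Each block of the other components behaves like a random state, unless its axes correlate with one of a few prescribed patterns. Reversing the axes along such a pattern earns a discount of about $t$ per axis. Earning the discount in all $T$ partitions at once amounts to solving an NP-hard labeling problem.

***NQS representation.*** Low Walshness is sought in order to obtain a small network. For that purpose the rounding step can be skipped. Let $h_2$ denote the binary entropy in nats.

**Theorem 3 (MLP representability).** *Take a soft configuration of value $F$, let $0<\varepsilon<1$, and suppose $q=F+\alpha^{-1}\log(1/\varepsilon)\le n/2$. In a basis with the axes of these spins, $|\psi\rangle$ is within infidelity $\varepsilon$ of a combination of at most $e^{nh_2(q/n)}$ Walsh monomials, each of degree at most $2q$.*

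*Proof.* Keep the monomials with $d(\boldsymbol r)\le q$. The infidelity equals the discarded spectral weight, which by Markov's inequality is at most $e^{\alpha(F-q)}=\varepsilon$. Equation (3) gives $d(\boldsymbol r)\ge|\boldsymbol r|_1/2$, which bounds the degree. For any $\beta\ge0$, the number of monomials kept is at most
$$e^{\beta q}\sum_{\boldsymbol r}e^{-\beta d(\boldsymbol r)}=e^{\beta q}\prod_j2e^{-\beta/2}\cosh\frac{\beta w_j}2\le e^{\beta q}(1+e^{-\beta})^n.$$
The choice $e^\beta=(n-q)/q$ gives $e^{nh_2(q/n)}$. ∎

Evaluating each monomial by a binary tree of multiplications, as in Ref. [6], gives an MLP with quadratic nonlinearities. Its width is $O\big((q+1)e^{nh_2(q/n)}\big)$ and its depth is $O(\log(q+2))$.

For comparison, the guarantee of Ref. [6] in the *exactly optimal* basis uses all monomials of degree up to $Q=\lceil\mathrm W_\alpha+\alpha^{-1}\log(1/\varepsilon)\rceil$. For $Q\le n/2-1$, Stirling's formula shows that there are at least $e^{nh_2(Q/n)}/\sqrt{8Q}$ of them. Running the soft updates to accuracy $1/\log n$ gives $q\le Q+1/\log n$, and hence $nh_2(q/n)\le nh_2(Q/n)+1$. An efficiently found basis thus matches that count up to a factor $O(\sqrt Q)$, with $O(1)$ additional layers. When $\mathrm W_\alpha-\widetilde{\mathrm W}_\alpha$ is extensive, the new bound is exponentially smaller than the old one.

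***Applications in spin models.*** When the relaxation is exact, a single-site test proves that a candidate basis is globally optimal.

**Proposition 1 (Optimality certificate).** *Given hard axes $\hat{\boldsymbol n}_j$, let $|\phi\rangle\propto\bigotimes_jB(\hat{\boldsymbol n}_j)^{1/2}|\psi\rangle$. Suppose every Bloch vector $\langle\boldsymbol\sigma_j\rangle_\phi$ is a nonnegative multiple of $\hat{\boldsymbol n}_j$. Then these axes minimize Walshness over all local bases, and $\mathrm W_\alpha=\widetilde{\mathrm W}_\alpha$.*

*Proof.* The map $O\mapsto B(\hat{\boldsymbol n})^{1/2}OB(\hat{\boldsymbol n})^{1/2}$ multiplies the Pauli components transverse to $\hat{\boldsymbol n}$ by $e^{\alpha/2}$. It sends $\hat{\boldsymbol n}\cdot\boldsymbol\sigma$ to a positive multiple of $\hat{\boldsymbol n}\cdot\boldsymbol\sigma-tI$. The hypothesis therefore says that $\boldsymbol v_j=|\boldsymbol v_j|\hat{\boldsymbol n}_j$ and $|\boldsymbol v_j|\ge tc_j$. The configuration is fixed by Eq. (4), so Theorem 1(a) applies. ∎

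First, consider the ground state of the periodic Ising chain $H=-\sum_jZ_jZ_{j+1}-g\sum_jX_j$, with $g>0$ and $n$ even. Reference [6] computes
$$\mathrm W^Z_\alpha=\frac n2+\frac1\alpha\sum_\kappa\log(\cosh\alpha-u_\kappa\sinh\alpha),\qquad u_\kappa=\frac{g-\cos\kappa}{\sqrt{1+g^2-2g\cos\kappa}},\tag{8}$$
where $\kappa=\pi/n,3\pi/n,\dots,(n-1)\pi/n$. It also finds numerically, at $n=16$ and $\alpha=1$, that optimization does not lower this value for $g\ge1$.

We apply Proposition 1 with all axes along $\hat{\boldsymbol x}$. The state $|\phi\rangle$ is invariant under $\prod_jX_j$ and under translations, so its Bloch vectors are equal and lie along $\hat{\boldsymbol x}$. With $\tau=\tanh\alpha$,
$$\langle X_j\rangle_\phi=1-\frac2n\,\partial_\alpha(\alpha\mathrm W^Z_\alpha)=\frac2n\sum_\kappa\frac{u_\kappa-\tau}{1-\tau u_\kappa}.$$
Each summand increases with $g$ and decreases with $\alpha$. At $g=1$ we have $u_\kappa=\sin(\kappa/2)$, and the large-$n$ limit is
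$$\frac1\tau\Big[\frac{1+(2/\pi)\arcsin\tau}{\cosh\alpha}-1\Big].$$
This is positive at $\alpha=1$, where the numerator is $1.551\ldots$ and the denominator is $1.543\ldots$. The limiting integral is continuous in $g$, so it remains positive at some $g_0<1$.

By monotonicity, **Eq. (8) is the exact intrinsic Walshness for all $g\ge g_0$, all $\alpha\le1$, and all sufficiently large even $n$.** This range contains the critical point in its interior. The logarithmic singularity found there in Ref. [6] therefore survives minimization over bases.

Second, consider the Heisenberg antiferromagnet on a connected bipartite graph with equal sublattices. Its ground state is a singlet obeying the Marshall sign rule [13]. A singlet satisfies $M^{\otimes n}|\psi\rangle=(\det M)^{n/2}|\psi\rangle$ for every $2\times2$ matrix $M$. Uniform axes thus give $|\phi\rangle=|\psi\rangle$, whose Bloch vectors vanish. Hence $\mathrm W_\alpha=n/2$, attained in the unrotated basis.

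In this model the Marshall rotation in fact *maximizes* Walshness among all diagonal unitaries. Each rotated state is an eigenvector of $\prod_jZ_j$, so $B(\hat{\boldsymbol x})^{\otimes n}$ may be replaced by $B(-\hat{\boldsymbol x})^{\otimes n}$. The latter has strictly positive entries, so its expectation is largest exactly when all nonzero amplitudes share one phase. The agreement with Marshall's rule observed in Ref. [6], for anisotropic symmetry-broken states, is thus reversed for the isotropic singlet.

***Outlook.*** Minimizing Walshness splits into a geodesically convex problem and a rounding step. The rounding carries a sharp NP-hard gap, while the convex part already delivers the representability guarantee. This makes soft Walshness a natural objective in its own right, and an existing implementation needs only the change in Eq. (4).

Three questions remain. Our hard instances are not geometrically local, and for small $f$ they exploit the sensitivity of Walshness to exponentially small amplitudes, so matrix product states or gapped ground states may admit a better ratio. Our algorithm needs accurate expectation values of product operators, which Monte Carlo sampling of a general NQS need not supply. Finally, our results concern representation, and the effect of the soft basis on training remains to be tested.

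**References**

[1] M. Marvian, D. A. Lidar, and I. Hen, Nat. Commun. **10**, 1571 (2019).

[2] D. Hangleiter, I. Roth, D. Nagaj, and J. Eisert, Sci. Adv. **6**, eabb8341 (2020).

[3] G. Carleo and M. Troyer, Science **355**, 602 (2017).

[4] T.-H. Yang, M. Soleimanifar, T. Bergamaschi, and J. Preskill, arXiv:2410.23152.

[5] T. Wang, arXiv:2604.03294.

[6] N. Paul, K. Chen, J. K. Jiang, H. Zhao, and D. Luo, *Walshness: an intrinsic neural-network representability metric for quantum states*, arXiv:2610.00505.

[7] A. Bakshi *et al.*, arXiv:2411.04283.

[8] O. Parekh and K. Thompson, arXiv:2206.08342.

[9] G. Kempf and L. Ness, in *Algebraic Geometry*, Lecture Notes in Math. **732**, 233 (1979).

[10] F. Verstraete, J. Dehaene, and B. De Moor, Phys. Rev. A **68**, 012103 (2003).

[11] P. Bürgisser, A. Garg, R. Oliveira, M. Walter, and A. Wigderson, arXiv:1711.08039.

[12] M. L. Doğan, K. Sakabe, and M. Walter, arXiv:2609.06633.

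[13] W. Marshall, Proc. R. Soc. A **232**, 48 (1955); E. Lieb and D. Mattis, J. Math. Phys. **3**, 749 (1962).

[14] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher, *Block-coordinate Frank–Wolfe optimization for structural SVMs*, ICML (2013).

[15] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, J. ACM **45**, 501 (1998).

[16] R. Raz, SIAM J. Comput. **27**, 763 (1998).

[17] U. Feige, J. ACM **45**, 634 (1998).

## End Matter

### A. Proof of Theorem 1(a)

Let $B_j$ be the matrices of the current configuration and $B_j^*$ those of a global minimizer. Write $\Delta=F-\widetilde{\mathrm W}_\alpha$, and define
$$H_j=\log\big(B_j^{-1/2}B_j^*B_j^{-1/2}\big),\qquad B_j(s)=B_j^{1/2}e^{sH_j}B_j^{1/2}.$$
The matrix $H_j$ is Hermitian and traceless, and $\|H_j\|\le\alpha$ because $I\le B_j,B_j^*\le e^\alpha I$. The path $B_j(s)$ joins $B_j$ to $B_j^*$ and has determinant $e^\alpha$. Its trace $\operatorname{tr}(B_je^{sH_j})$ is convex in $s$, and hence at most $1+e^\alpha$ for $0\le s\le1$. Every point of the path is therefore a soft spin.

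Put $\mathcal B=\bigotimes_jB_j$ and $\langle O\rangle'=\langle\mathcal B^{1/2}O\mathcal B^{1/2}\rangle/\langle\mathcal B\rangle$. The configuration with matrices $B_j(s_j)$ has value
$$G(s_1,\dots,s_n)=F+\frac1\alpha\log\big\langle e^{\sum_js_jH_j}\big\rangle'.$$
The $H_j$ act on different sites and commute. The logarithm is thus the cumulant-generating function of a classical random vector with entries in $[-\alpha,\alpha]$. It follows that $G$ is convex and that $\partial_j^2G\le\alpha$. Convexity gives
$$\sum_j\partial_jG(\boldsymbol0)\le G(\boldsymbol1)-G(\boldsymbol0)=-\Delta.$$

The soft update at $j$ minimizes over that spin. For every $s\in[0,1]$, it therefore reaches a value at most $F+s\,\partial_jG(\boldsymbol0)+\alpha s^2/2$. Averaged over $j$, the new gap $\Delta'$ satisfies
$$\mathbb E_j\,\Delta'\le\Big(1-\frac sn\Big)\Delta+\frac{\alpha s^2}2.\tag{9}$$
The best site does no worse than this average. At a fixed point $\Delta'=\Delta$, so $\Delta\le n\alpha s/2$ for all $s\in(0,1]$, and hence $\Delta=0$.

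The rate follows by a standard induction [14]. Put $C=n\max\{1,\alpha\}$. We claim that after $\nu$ updates the expected gap is at most $2nC/K$, where $K=\nu+2n$. This holds at $\nu=0$ because $0\le F\le n$. Taking $s=2n/K$ in Eq. (9) bounds the next expected gap by
$$\Big(1-\frac2K\Big)\frac{2nC}K+\frac{2\alpha n^2}{K^2}\le\frac{2nC(K-1)}{K^2}\le\frac{2nC}{K+1}.$$
Setting $\nu=nS$ completes the proof. ∎

An error in an update enters Eq. (9) additively, and $F$ is Lipschitz in each spin. Inverse-polynomial precision in the spins therefore suffices.

### B. A block that recognizes patterns

Let $f,\gamma$ be as in Eq. (7), and fix $0<\eta<1$ and an integer $m$. Given *patterns* $P_1,\dots,P_m\subset[k]$, each of size $fk$, put $h_a(j)=\mathbf 1[j\in P_a]-f$. Call a hard configuration on $[k]$ *aligned* if
$$\sum_jh_a(j)\,\hat n_j^z<-\eta k\quad\text{for some }a.\tag{10}$$

**Lemma 1.** *For all sufficiently large $k$, depending only on $\alpha,f,\eta,m$, and for any such patterns, there is a $k$-qubit vector $|\varphi\rangle$ with entries in $\mathbb Q[i]$ that has the following properties. Write $E=\langle\varphi|\mathcal B|\varphi\rangle$, where $\mathcal B=\bigotimes_jB(\boldsymbol w_j)$.*

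*(i) $\langle\varphi|\varphi\rangle\le e^{\alpha\eta k}$.*

*(ii) $E\le e^{\alpha(f+3\eta)k}$ if the spins equal $-\hat{\boldsymbol z}$ on some $P_a$ and $+\hat{\boldsymbol z}$ elsewhere, or if they all equal $(1-2f)\hat{\boldsymbol z}$.*

*(iii) $E\ge e^{\alpha(\gamma-\eta)k}$ for every hard configuration that is not aligned, and $E\ge e^{\alpha(\gamma-\eta-1)k}$ for every hard configuration.*

*Proof.* Let $\Pi$ project onto the strings $\boldsymbol y\in\{0,1\}^k$ that satisfy $h_a\cdot\boldsymbol y\ge-\eta k$ for all $a$. Put
$$\mathcal Z=\operatorname{tr}B\big((1-2f)\hat{\boldsymbol z}\big)^{\otimes k}=\Big[2e^{\alpha/2}\cosh\frac{\alpha(1-2f)}2\Big]^k.$$
Every hard configuration has $\operatorname{tr}\mathcal B=(1+e^\alpha)^k=\mathcal Ze^{\alpha(\gamma-f)k}$. Take
$$|\varphi\rangle=\big(e^{\alpha fk}/\mathcal Z\big)^{1/2}\,\Pi|\xi\rangle,$$
where $\xi$ has independent complex Gaussian entries of mean zero and variance one. We show that all the bounds hold strictly with probability tending to one.

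*Upper bounds.* Since $\mathcal Z\ge2^ke^{\alpha k/2}$ and $f\le1/2$, we have $\mathbb E\langle\varphi|\varphi\rangle\le1$. In the configurations of (ii), $\mathcal B$ is diagonal. For the uniform soft configuration its entries are $e^{\alpha[fk+(1-2f)|\boldsymbol y|_1]}$. For the pattern $P_a$ they are
$$e^{\alpha|\boldsymbol y\oplus\mathbf 1_{P_a}|_1}=e^{\alpha[fk+(1-2f)|\boldsymbol y|_1-2h_a\cdot\boldsymbol y]}.$$
In each case $\operatorname{tr}(\Pi\mathcal B)\le e^{2\alpha\eta k}\mathcal Z$, so $\mathbb E\,E\le e^{\alpha(f+2\eta)k}$. By Markov's inequality, (i) and (ii) hold strictly except with probability at most $(m+2)e^{-\alpha\eta k}$.

*Lower bound for one configuration.* Fix a hard configuration that is not aligned. The diagonal of $\mathcal B/\operatorname{tr}\mathcal B$ is a product distribution in which $y_j$ has mean $(1+t\hat n_j^z)/2$. Since $\sum_jh_a(j)=0$, the mean of $h_a\cdot\boldsymbol y$ is $\frac t2\sum_jh_a(j)\hat n_j^z\ge-\eta k/2$. For large $k$, Hoeffding's inequality gives
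$$\mu:=\operatorname{tr}(\Pi\mathcal B)\ge\big(1-me^{-\eta^2k/2}\big)\operatorname{tr}\mathcal B\ge\tfrac12\operatorname{tr}\mathcal B.$$

The variable $Y=\langle\xi|\Pi\mathcal B\Pi|\xi\rangle$ is a weighted sum of independent unit exponentials. Its weights $\lambda_i$ lie in $[0,\Lambda]$, where $\Lambda=e^{\alpha k}$, and sum to $\mu$. Thus
$$\mathbb E\,e^{-sY}=\prod_i(1+s\lambda_i)^{-1}\le e^{-s\mu+s^2\Lambda\mu/2}.$$
Choosing $s=1/(2\Lambda)$ yields
$$\Pr[Y\le\mu/2]\le e^{-\mu/(8\Lambda)}\le\exp\big[-(1+e^{-\alpha})^k/16\big].\tag{11}$$

*All configurations.* Divide the sphere into $O(e^{2\alpha}k^2)$ cells of diameter at most $e^{-\alpha}/k$. Within a cell, $\|B(\hat{\boldsymbol n})-B(\hat{\boldsymbol n}')\|\le1/(2k)$. As $B\ge I$, this implies $B(\hat{\boldsymbol n})\ge(1-\frac1{2k})B(\hat{\boldsymbol n}')$. Within a product of $k$ cells, therefore, $\mathcal B\ge\mathcal B'/2$.

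Choose a nonaligned representative from each product of cells that contains one. There are $e^{O(k\log k)}$ representatives, while the probability in Eq. (11) is doubly exponentially small. With probability tending to one, all of them have $Y>\mu/2$. Every nonaligned hard configuration then satisfies
$$E\ge\frac{e^{\alpha fk}}{\mathcal Z}\cdot\frac{\operatorname{tr}\mathcal B}8=\frac{e^{\alpha\gamma k}}8>e^{\alpha(\gamma-\eta)k}.$$
The uniform configuration $+\hat{\boldsymbol z}$ is not aligned, and any two values of $E$ differ by a factor of at most $e^{\alpha k}$. This gives the second bound in (iii).

All bounds hold with a uniform margin, so they survive a sufficiently close rational approximation of $|\varphi\rangle$. ∎

### C. Proof of Theorem 2

A *Label Cover* instance consists of a biregular bipartite graph with sides $V_L,V_R$, alphabets $\Sigma_L,\Sigma_R$, and a map $\pi_e:\Sigma_L\to\Sigma_R$ for each edge. Labelings $a:V_L\to\Sigma_L$ and $b:V_R\to\Sigma_R$ satisfy the edge $e=(u,v)$ if $\pi_e(a(u))=b(v)$. We use the following consequence of the PCP and parallel repetition theorems [15–17].

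*For every $\delta>0$ there are constant alphabets and constant degrees $d_L,d_R$ for which it is NP-hard to distinguish instances in which some pair of labelings satisfies every edge from instances in which every pair satisfies at most a fraction $\delta$ of the edges.*

Fix $0<\eta<\min\{1,\epsilon/4\}$ and an integer $T>2/\eta^4$, and take $\delta=1/T$. Disjoint copies make the instance as large as needed. We view it through $T$ different partitions, an idea taken from Feige's multiprover system [17].

*Construction.* Introduce one qubit for each tuple
$$j=(v,e_1,\dots,e_T,z,\ell).$$
Here $v\in V_R$, the $e_i$ are edges at $v$ (repetitions allowed), $z\in[p]^{\Sigma_R}$, and $\ell\in[M]$. Let $N$ be the number of these qubits.

For $i\in[T]$ and $u\in V_L$, let the block $C_{i,u}$ consist of the qubits whose edge $e_i$ has left endpoint $u$. For each $i$, these blocks partition the qubits, and they all have size
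$$k=d_Ld_R^{T-1}p^{|\Sigma_R|}M.$$
For each label $a\in\Sigma_L$, give the block the pattern
$$P_a=\{j\in C_{i,u}:z_{\pi_{e_i}(a)}=1\},$$
which has size $fk$. Choose the constant $M$ so large that Lemma 1 applies with $m=|\Sigma_L|$, and let $|\varphi_{i,u}\rangle$ be the resulting vector. Only finitely many pattern systems exist on $k$ sites, so these vectors can be read from a fixed table.

The reduction outputs the block state (6) with
$$|\Phi_0\rangle=|0^N\rangle,\qquad|\Phi_i\rangle=\bigotimes_{u\in V_L}|\varphi_{i,u}\rangle.$$
It runs in polynomial time, and $n=N+O(1)$. By Lemma 1(i),
$$1\le\langle\psi|\psi\rangle\le(T+1)e^{\alpha\eta N}.\tag{12}$$
Tracing out the label gives, for every configuration,
$$F=\frac1\alpha\log\frac{\sum_{i=0}^T\langle\Phi_i|\mathcal B|\Phi_i\rangle}{\langle\psi|\psi\rangle}+O(1),\tag{13}$$
where $\mathcal B$ acts on the $N$ main qubits.

*Satisfiable instances.* Suppose $a,b$ satisfy every edge. Choose the axis $-\hat{\boldsymbol z}$ on the $fN$ qubits with $z_{b(v)}=1$, and $+\hat{\boldsymbol z}$ elsewhere. Then $\langle\Phi_0|\mathcal B|\Phi_0\rangle=e^{\alpha fN}$. On each block $C_{i,u}$, the reversed axes form the pattern $P_{a(u)}$. Lemma 1(ii) and Eqs. (12) and (13) give
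$$\mathrm W_\alpha\le(f+3\eta)N+O(1).$$
For *every* instance, the uniform soft configuration $(1-2f)\hat{\boldsymbol z}$ obeys the same estimates. Hence $\widetilde{\mathrm W}_\alpha\le(f+3\eta)N+O(1)$ in all cases.

*Unsatisfiable instances.* Suppose no pair of labelings satisfies more than a fraction $1/T$ of the edges, and fix any hard configuration. Let $\beta_i$ be the fraction of blocks in partition $i$ on which it is aligned. We claim that $\beta_i<\eta$ for some $i$.

For each aligned block $C_{i,u}$, choose a label $a_i(u)$ witnessing Eq. (10), and set $\theta_i(j)=h_{a_i(u)}(j)$ on that block. On the remaining blocks, set $\theta_i=0$ and choose $a_i(u)$ arbitrarily. Write $(x,y)=N^{-1}\sum_jx(j)y(j)$. Then
$$(\theta_i,\hat n^z)\le-\eta\beta_i,\qquad(\theta_i,\theta_i)\le1.$$

For uniform $z$, the centered indicators $\mathbf 1[z_b=1]-f$ and $\mathbf 1[z_{b'}=1]-f$ are independent when $b\ne b'$. Whether a qubit lies in an aligned block of partition $i$ depends only on its edge $e_i$. Averaging over $z$ first therefore gives, for $i\ne i'$,
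$$(\theta_i,\theta_{i'})\le\Pr\big[\pi_e(a_i(u))=\pi_{e'}(a_{i'}(u'))\big],$$
where $v$ is uniform and $e=(u,v)$, $e'=(u',v)$ are independent uniform edges at $v$. This probability is the expected fraction of edges satisfied by $a_i$ together with the random labeling $b(v)=\pi_{e'}(a_{i'}(u'))$. It is therefore at most $1/T$.

If every $\beta_i$ were at least $\eta$, the Cauchy–Schwarz inequality and $|\hat n_j^z|\le1$ would give
$$T\eta^2\le\Big|\Big(\sum_i\theta_i,\hat n^z\Big)\Big|\le\Big(\sum_i\theta_i,\sum_i\theta_i\Big)^{1/2}\le\sqrt{2T}.$$
This contradicts $T>2/\eta^4$ and proves the claim.

For a partition with $\beta_i<\eta$, Lemma 1(iii) gives
$$\langle\Phi_i|\mathcal B|\Phi_i\rangle\ge e^{\alpha(\gamma-\eta-\beta_i)N}\ge e^{\alpha(\gamma-2\eta)N}.$$
The hard configuration was arbitrary, so Eqs. (12) and (13) yield
$$\mathrm W_\alpha\ge(\gamma-3\eta)N-O(1).$$
Since $4\eta<\epsilon$ and $n=N+O(1)$, all three bounds of Theorem 2 hold for large $N$. ∎
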